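\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{asp}[thm]{Assumption}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\1}{\mathbf 1}
\newcommand{\U}{\mathbb U}
\newcommand{\m}{\mathfrak m}
\newcommand{\E}{\mathcal E}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\ep}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title[Nonparametric CTMC likelihood]{Unpenalized Nonparametric Maximum Likelihood for Diffusions by Continuous Time Markov Chain Is Rate Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Nonparametric MLE, diffusion, CTMC, low frequency data, total positivity}

\begin{document}

\begin{abstract}
We estimate a univariate diffusion, observed at a fixed time interval, by maximizing the likelihood of a Continuous Time Markov Chain (CTMC) over all tridiagonal generators. There is no parametric form, no penalty and no bound on the rates. Each of the $N$ observations may be a state of its own, so that $2N-2$ parameters are fitted to $N$ points. We prove that this estimator does not overfit. For every regular reflected diffusion on a compact interval, with no smoothness assumption, it estimates the transition law at the rate $N^{-1/3}$. This rate is minimax optimal, with no logarithmic loss. The fitted generator also recovers the scale function and the speed measure in the interior at this rate. The bounds hold simultaneously for all sufficiently fine grids and all approximate maximizers.
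\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Univariate diffusions are standard models for interest rates, exchange rates and molecular reaction coordinates. They are usually observed at a fixed time interval. Their transition densities are rarely explicit, so likelihood inference relies on approximations such as the expansion in \cite{AS}. Kirkby, Nguyen, Nguyen and Nguyen \cite{KNNN} proposed to discretize space. They bin the sample into $m$ states and maximize the exact likelihood of a CTMC whose tridiagonal generator is built from a parametric drift and volatility. Their convergence theorem concerns a fixed sample as $m\to\infty$.

This likelihood makes sense for every tridiagonal generator, which suggests dropping the parametric model altogether. For the diffusion itself this is impossible, because the likelihood tends to infinity as the stationary density concentrates on the data. The likelihood of a chain is a probability, so it stays bounded. Such fits are used in chemical physics, where they are stabilized by coarse bins or a smoothing prior \cite{Hum}. The question is whether any stabilization is needed.

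The existing nonparametric theory for low frequency data relies on smoothness and regularization. Gobet, Hoffmann and Rei\ss\ \cite{GHR}, building on \cite{HST}, found the minimax rates for reflected diffusions with Sobolev coefficients. They use a spectral estimator with a tuned projection dimension; see \cite{CT} for an adaptive version. Nickl and S\"ohl \cite{NS} use the likelihood together with a smoothness prior.

A second line of work concerns total positivity, which the transition matrices of our chains possess. For independent pairs on an $m\times m$ grid, H\"utter, Mao, Rigollet and Robeva \cite{HMRR} bound the squared Hellinger error of a box-constrained MLE by $m/N+N^{-2/3}$, up to logarithms, when $N\gtrsim m^2\log m$. M\"osching and D\"umbgen \cite{MD} construct and compute a totally positive empirical likelihood estimator. Neither work estimates a generator.

In this paper we show that the CTMC likelihood needs no regularization. Take the observed values as the states, and let $\wh F$ be the conditional distribution function of the maximum likelihood chain. Over a class $\Theta_R$ of reflected diffusions defined without any smoothness condition, we prove
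\[
cN^{-2/3}\le\inf_{F^*}\sup_{\theta\in\Theta_R}\mathbb E\,d(F^*,F_\theta)^2\le\sup_{\theta\in\Theta_R}\mathbb E\,d(\wh F,F_\theta)^2\le CN^{-2/3}.
\]
Here $d$ is the distance \eqref{loss} and the infimum is over all estimators. The same upper bound holds in an empirical Hellinger distance, and the generator is recovered as well (Theorems \ref{main} and \ref{lower}). To our knowledge, even the consistency of this estimator was unknown.

The proof has three steps. First, we compare the empirical transitions with a coupling that has the same marginals and is slightly more concordant. This removes the free stationary weights and gives a preliminary rate without any a priori bound on the generator. Second, a deterministic argument turns this rate into a bound on the fitted generator in the interior. Third, that bound forces the fitted kernel into a class with the entropy of monotone functions of one variable, which gives the exact rate.

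Section \ref{sec:problem} describes the model, and Section \ref{sec:ctmc} collects properties of the chains. Section \ref{sec:mle} defines the estimator and proves the main results. Section \ref{sec:ex} gives examples, and Section \ref{sec:concl} concludes.

\section{Problem formulation}\label{sec:problem}
Consider the diffusion
\begin{equation}\label{sde}
dS_t=\mu(S_t)dt+\sigma(S_t)dW_t,
\end{equation}
reflected at the ends of a compact interval, which we take to be $[0,1]$. Its generator is $\frac{d}{d\pi}\frac{d}{ds}$. Here $\pi$ is the stationary law (the normalized speed measure), and $s$ is the scale function with $s'=2/(\sigma^2\pi')$.

We allow any pair $\theta=(\pi,s)$ in which $\pi$ is a probability measure on $[0,1]$ and $s:[0,1]\to[0,R]$ is nondecreasing and right-continuous, for some $R<\infty$. Let $M$ be the image of $\pi$ under $s$, let $H=H^1[0,R]$, and put $\E(f,g)=\int f'g'$. There are numbers $0=\lambda_0<\lambda_1\le\cdots$ and functions $\phi_j\in H$, forming an orthonormal basis of $L^2(M)$, such that $\E(\phi_j,g)=\lambda_jM(\phi_jg)$ for all $g\in H$. The transition law over a time $\Delta$ is $k_\theta(x,y)\pi(dy)$, where
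\begin{equation}\label{kernel}
k_\theta(x,y)=\sum_{j\ge0}e^{-\lambda_j\Delta}\phi_j(s(x))\phi_j(s(y));
\end{equation}
see \cite{IM,KW}. This covers all regular conservative diffusions on $[0,1]$ with reflecting ends, as well as finite birth--death chains.

\begin{asp}\label{asp}
The sample $S_1,\dots,S_N$ is stationary and is taken at a fixed interval $\Delta$. The parameter $\theta$ lies in the set $\Theta_R$ of pairs with $0\le s\le R$ and $\operatorname{Var}_\pi(s)\ge R^{-2}$.
\end{asp}

Every pair for which $s$ is not $\pi$-a.s.\ constant lies in some $\Theta_R$. The estimator will not use $R$. Write $F_\theta(y|x)=\int_{[0,y]}k_\theta(x,\cdot)\,d\pi$, and define
\begin{equation}\label{loss}
d(F,F_\theta)^2=\int\sup_y|F(y|x)-F_\theta(y|x)|^2\,\pi(dx).
\end{equation}

From now on we choose the time unit so that $\Delta=1$. The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $R$ unless stated otherwise. We may assume that $N$ exceeds such a constant.

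If $f$ is the distribution function of a signed measure on $[0,1]$ or $[0,1]^2$, then $\|f\|_V$ denotes the total variation of that measure. We have $\|f\|_\infty\le\|f\|_V$ and $\|fg\|_V\le\|f\|_V\|g\|_V$. By Fubini's theorem, for a signed measure $\kappa$ and a rectangle $Z$,
\begin{equation}\label{koksma}
|\kappa(f\1_Z)|\le\|f\|_V\sup\{|\kappa(Z')|:Z'\subset Z\text{ a rectangle}\}.
\end{equation}

\section{Continuous time Markov chain approximation}\label{sec:ctmc}
\subsection{The CTMC}
By a \emph{chain} we mean a pair $(\pi,s)$ in which $\pi$ has finite support $x_1<\dots<x_m$. Write $\pi_i=\pi\{x_i\}$, $s_i=s(x_i)$ and $T(x,y)=k(x,y)\pi\{y\}$. If the $s_i$ are distinct, then $T=\exp(Q)$, where $Q$ is the tridiagonal generator with
\begin{equation}\label{rates}
q_{i,i\pm1}=\frac1{\pi_i|s_{i\pm1}-s_i|}.
\end{equation}
Every irreducible tridiagonal generator has this form. The case $s_i=s_{i+1}$ is the limit of infinite rates. The two states are then merged, and the chain divides its visits between them in proportion to their weights.

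In all cases $T$ is self-adjoint on $L^2(\pi)$, with spectrum in $[0,1]$. Let $x^+$ be the state following $x$, and put $0\log0=0$. Summing the eigenvalue equation over $y\le x$ and using linearity gives, for every $f$,
\begin{equation}\label{flux}
Tf(x^+)-Tf(x)=\big(s(x^+)-s(x)\big)\sum_{y\le x}\big((T\log T)f\big)(y)\,\pi\{y\}.
\end{equation}
Replacing $(\pi,s)$ by $(\pi/a,as)$ leaves $Q$, $T$ and \eqref{flux} unchanged and multiplies $k$ by $a$. We will also use such rescaled chains.

\begin{lem}\label{shape}
On the states of a chain, $k$ is positive and symmetric. It is TP$_2$, that is,
\[
k(x,y)k(x',y')\ge k(x,y')k(x',y)\qquad(x<x',\ y<y').
\]
Each section is unimodal: $k(x,y)\ge\min\{k(x,y'),k(x,y'')\}$ for $y'\le y\le y''$. The eigenvector $\phi_1\circ s$ is monotone.
\end{lem}
\begin{proof}
These facts are classical. We may assume that no states are merged. The matrix $T$ is then strictly totally positive \cite{KM}. By the variation diminishing theorem \cite[Chapter 5]{Kar}, $Tf$ has no more sign changes than $f$, and if it has as many, the signs occur in the same order. Take $f=\1_{\{x\}}/\pi\{x\}-a$ with $a>0$. Then $Tf=k(x,\cdot)-a$ cannot show the pattern $+,-,+$, which proves unimodality. The second eigenvector of a strictly totally positive matrix has one sign change. It has mean zero, so it is monotone by \eqref{flux}.
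\end{proof}

\subsection{Approximating the Transition Kernel}
\begin{lem}\label{bounds}
Let $\pi,\pi^*$ be probability measures, and let $s,s^*$ take values in $[0,R]$. Then:
\begin{enumerate}
\item[(a)] $k_{\pi,s}\ge c$, $\|k_{\pi,s}\|_V\le C$, and $|k_{\pi,s}(x,y)-k_{\pi,s}(x',y)|\lesssim|s(x)-s(x')|$;
\item[(b)] $\|k_{\pi,s}-k_{\pi^*,s}\|_\infty\lesssim\sup_x|\pi[0,x]-\pi^*[0,x]|$;
\item[(c)] $\|k_{\pi,s}-k_{\pi,s^*}\|_{L^2(\pi\otimes\pi)}\lesssim\|s-s^*\|_{L^2(\pi)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Every $f\in H$ satisfies $\|f\|_\infty^2\le2M(f^2)+2R\E(f,f)$, and its total variation is at most $(R\E(f,f))^{1/2}$. Also $|\phi_j'|\le\lambda_j$. Remove $2j$ points from $[0,R]$ so that each remaining interval has length at most $R/j$ and $M$-mass at most $1/j$. A function vanishing at these points has $M(f^2)\le Rj^{-2}\E(f,f)$. By the min-max principle $\lambda_{2j}\ge j^2/R$, and a single point gives $\lambda_1\ge1/R$. Hence $\lambda_j\gtrsim j^2$, and the two upper bounds in (a) follow from \eqref{kernel}.

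For (b), let $\zeta$ lie on the contour $\{1+te^{\pm3\pi i/4}:t\ge0\}$, where $|\zeta+\lambda|\gtrsim1+\lambda$ for all $\lambda\ge0$. By the Lax--Milgram lemma there is $r_\zeta(a,\cdot)\in H$, of norm at most $C$, with
\[
\E(r_\zeta(a,\cdot),g)+\zeta M(r_\zeta(a,\cdot)g)=g(a),\qquad g\in H.
\]
It equals $\sum_j\phi_j(a)\phi_j/(\zeta+\lambda_j)$ plus a term independent of $\zeta$, which comes from the functions vanishing $M$-a.e. So $k$ is the contour integral of $e^\zeta r_\zeta/(2\pi i)$. Testing the equations for $M$ and $M^*$ against each other's solutions gives
\[
r_\zeta(a,b)-r^*_\zeta(a,b)=\zeta\,(M^*-M)\big(r_\zeta(a,\cdot)r^*_\zeta(b,\cdot)\big).
\]
The integrand has total variation at most $C$, and (b) follows.

By (b), it suffices to prove $k\ge c$ when $M$ has finite support. The $\phi_j$ are then affine between support points and constant beyond the extreme ones, so we need only consider the states of a chain without merged states. Since $k(x,x)\ge1$, unimodality gives $k\ge\min\{1,k(x_1,x_m)\}$. By Cramer's rule, the $(1,m)$ entry of $(\zeta-Q)^{-1}$ is a constant multiple of $\prod_{j\ge0}(\zeta+\lambda_j)^{-1}$. Inverting this Laplace transform gives
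\[
k(x_1,x_m)=\mathbb P\Big(\sum_{j\ge1}E_j/\lambda_j\le1\Big)\ge\mathbb P\Big(C\sum_{j=1}^\infty E_j/j^2\le1\Big)>0,
\]
where the $E_j$ are independent standard exponentials.

For (c), let $\Pi$ be the projection of $L^2(\pi)$ onto the constants. Let $G$ be the operator whose kernel is $-|s(x)-s(y)|/2$, centered in both variables. Its nonzero eigenvalues are the $1/\lambda_j$, with eigenfunctions $\phi_j\circ s$. Thus
\begin{equation}\label{green}
T=\Pi+g_0(G),\qquad g_0(t)=e^{-1/t},\quad g_0(0)=0.
\end{equation}
Expanding in eigenbases of $G$ and $G^*$ shows that $\|g_0(G)-g_0(G^*)\|_{HS}\le\|g_0'\|_\infty\|G-G^*\|_{HS}$, where $G^*$ corresponds to $s^*$. This proves (c).
\end{proof}

Let $\mathcal K_B$ be the class of functions
\[
\sum_{i,j\ge1}c_{ij}p_i(x)p_j(y),\qquad|c_{ij}|\le B4^{-i-j},\quad p_i:[0,1]\to[0,1]\text{ nondecreasing}.
\]
The next lemma makes no assumption on the chain outside $I$. Its proof uses the power series familiar from Krein's theory of strings \cite{KW}.

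\begin{lem}\label{smooth}
Let $(\m,s)$ be a possibly rescaled chain. Let $I$ be an interval of states with $1/v\le\m(I)\le v$, on which $s$ varies by at most $v$. Then $k$ agrees on $I\times I$ with a member of $\mathcal K_B$, where $B$ depends only on $v$.
\end{lem}
\begin{proof}
Constants in this proof depend on $v$. Let $a=\min I$, and for $x\in I$ put
\[
\mathcal Jg(x)=\sum_{a\le y<x}(s(x)-s(y))g(y)\m\{y\}.
\]
Let $p$ be $s-s(a)$ divided by its maximum on $I$. Let $\varphi_j$ be the $L^2(\m)$-orthonormal eigenvectors of $T$ with nonzero eigenvalues $e^{-\lambda_j}$, and put $Q=\log T$ on their span. By \eqref{flux}, every $f$ in this span satisfies
\[
f=\alpha(f)+\beta(f)p+\mathcal J(Qf)\quad\text{on }I,
\]
where $\alpha(f)=f(a)$ and $\beta$ is linear. If $s$ is constant on $I$, we take $p=0$ and $\beta=0$.

We have $\max_I|f|\lesssim\|f\|+\langle f,-Qf\rangle^{1/2}\lesssim\|(1-Q)f\|$, with norms in $L^2(\m)$. Evaluating the identity at both ends of $I$ gives $|\alpha(f)|+|\beta(f)|\lesssim\|(1-Q)f\|$. By duality,
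\[
\sum_j\frac{\alpha(\varphi_j)^2+\beta(\varphi_j)^2}{(1+\lambda_j)^2}\lesssim1.
\]
Iterating the identity gives
\[
\varphi_j=\sum_{n\ge0}(-\lambda_j)^n\big(\alpha(\varphi_j)\mathcal J^n1+\beta(\varphi_j)\mathcal J^np\big)\quad\text{on }I.
\]
The functions $\mathcal J^n1$ and $\mathcal J^np$ are nonnegative and nondecreasing. They are at most $v^{2n}/n!^2$, because they involve $n$ ordered $d\m$-integrations and $n$ ordered $ds$-integrations. Dividing them by this bound defines $p_{2n+1}$ and $p_{2n+2}$. Now substitute into $k=\sum_je^{-\lambda_j}\varphi_j\otimes\varphi_j$. The bound on the coefficients follows from
\[
(v^2\lambda)^n/n!^2\le16^{-n}e^{8v\sqrt\lambda},\qquad\sup_{\lambda\ge0}(1+\lambda)^2e^{-\lambda+16v\sqrt\lambda}<\infty.\qedhere
\]
\end{proof}

\section{MLE Estimator}\label{sec:mle}
A \emph{grid} is a partition of the ordered observed values into $m$ nonempty consecutive cells. It may depend on the data. In the \emph{finest grid}, each distinct value is a cell. Let $i(n)$ be the cell of $S_n$, let $N_i$ be the number of observations in cell $i$, and let $C_{ij}$ count the transitions from $i$ to $j$. A chain on the $m$ cells has log-likelihood
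\begin{equation}\label{lik}
L_{N,m}(\pi,s)=\log\pi_{i(1)}+\sum_{i,j}C_{ij}\log T_{ij}.
\end{equation}
This is the likelihood of \cite{KNNN} with the initial term included. The \emph{nonparametric CTMC-MLE} maximizes it over all positive probability vectors $\pi$ and all $0=s_1\le\dots\le s_m<\infty$. Generator likelihoods can fail to have a maximum because rates escape to infinity \cite{BS}. Allowing merged states removes this problem.

\begin{prop}
For every sample and every grid, the maximum of \eqref{lik} is attained.
\end{prop}
\begin{proof}
By \eqref{green}, the likelihood is continuous in $(\pi,s)$. It is the probability of a stationary path that visits every state, so it is at most $\min_i\pi_i$. For each $i<m$, some step of this path crosses between $i$ and $i+1$. The probability of that step is at most the mean number of jumps in its direction per unit time, which is $1/(s_{i+1}-s_i)$. Hence the superlevel sets of $L_{N,m}$ are compact.
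\end{proof}

Let $\wh\theta=(\wh\pi,\wh s)$ be \emph{any} chain on a grid, with transition matrix $\wh T$. Let $\bar s_i$ be the average of the true values $s(S_n)$ over cell $i$. Define
\[
\eta^2=\frac1N\sum_n\big(s(S_n)-\bar s_{i(n)}\big)^2,\qquad\xi^2=\frac{\max L_{N,m}-L_{N,m}(\wh\theta)}N,
\]
\[
\rho=N^{-1/3},\qquad e_N=\rho+\eta+\xi.
\]
Thus $\eta$ is the binning error and $\xi$ is the optimization error. Both vanish for the MLE on the finest grid.

Spread each transition probability evenly over the observations in the target cell. If the observation nearest to $x$ lies in cell $i$, this gives the estimate
\[
\wh F(y|x)=\sum_{n:\,S_n\le y}\wh T_{i,i(n)}/N_{i(n)}.
\]
The corresponding empirical Hellinger error is defined by
\[
h_N^2=\frac1{N^2}\sum_{n,n'}\Big(\sqrt{N\wh T_{i(n),i(n')}/N_{i(n')}}-\sqrt{k_\theta(S_n,S_{n'})}\Big)^2.
\]
Theorem \ref{main} will show that $h_N$ and $d(\wh F,F_\theta)$ are $O(e_N)$.

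\subsection{The Reference Chain}
Let $X$ be the quantile function of $\pi$. We may realize the sample as $S_n=X(U_n)$, where $(U_n)$ is the stationary sample with parameter $(\mathrm{Leb},s\circ X)$. Changing $s\circ X$ on a countable set makes it right-continuous. We work with $(U_n)$, and write $s$ for its scale function and $k_0$ for its kernel.

The $U_n$ are almost surely distinct. Let $\U=\{U_1,\dots,U_N\}$, and let $\nu$ be uniform on $\U$. A chain on a grid lifts to $\U$ by splitting cell $i$ into $N_i$ merged states of equal weight. This changes all log-likelihoods on that grid by the same constant. Let $T$ denote the transition matrix of the lift of $\wh\theta$. Functions on $\U$ or $\U^2$ are extended to right-continuous step functions by using the nearest state.

The \emph{reference chain} is $(\nu,s)$. Denote its kernel by $\wt k$ and its transition matrix by $\wt T=\wt k/N$. This matrix is doubly stochastic, and $\wt k\asymp1$ by Lemma \ref{bounds}. Put
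\[
h^2=\frac1N\sum_{x,y\in\U}\Big(\sqrt{T(x,y)}-\sqrt{\wt T(x,y)}\Big)^2,\qquad\delta=h+\rho.
\]

Let $N'=N-1$, and let $P_N$ be the empirical law of the $N'$ pairs $(U_n,U_{n+1})$. Its marginals are uniform on $\U'=\U\setminus\{U_N\}$ and on $\U''=\U\setminus\{U_1\}$. On $\U'\times\U''$ define
\[
\gamma(x,y)=\frac1{N'}\bigg(\wt T(x,y)+\frac{\wt T(x,U_1)\wt T(U_N,y)}{1-\wt T(U_N,U_1)}\bigg)=\big(1+O(N^{-1})\big)\frac{\wt T(x,y)}{N'}.
\]
Summing rows and columns shows that $\gamma$ has exactly the same marginals as $P_N$.

Set $z=N^{-3/25}$ and $I_j=[z^j,1-z^j)$ for $j=1,2,3$. Let $\mathcal F_B$ be the class of functions $f$ on $[0,1]^2$ with $\|f\|_V\le B$ that have one of two forms. Either $f$ depends on one variable only, or $f=\log k'-\log k''$ on $I_1\times I_1$, where $k',k''\in\mathcal K_B$ are at least $1/B$ there.

\begin{lem}\label{conc}
Fix $B\ge1$. With probability at least $1-C/N$, every interval $I$, every rectangle $Z$ and every $f\in\mathcal F_B$ satisfy
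\begin{align}
\big|\nu(I)-|I|\big|&\lesssim\sqrt{|I|\log N/N}+\log N/N,\label{e0}\\
|(P_N-\gamma)(Z)|&\lesssim\sqrt{|Z|\log N/N}+\log N/N,\label{e1}\\
|(P_N-\gamma)f|&\le C_B\,\rho\,\big(\|f\|_{L^2(\nu\otimes\nu)}+\rho\big),\label{e2}
\end{align}
where $C_B$ depends only on $B$ and $R$.
\end{lem}
\begin{proof}
Let $P=k_0\,dx\,dy$, and let $\|\cdot\|$ be the Lebesgue $L^2$ norm. For bounded $f$ put $\bar f(x)=\int f(x,y)k_0(x,y)dy$. Since $k_0\asymp1$, the Poisson equation $g-\int k_0(\cdot,y)g(y)dy=\bar f-Pf$ has a solution with $\|g\|_\infty\lesssim\|f\|$. The variables
\[
f(U_n,U_{n+1})-Pf+g(U_{n+1})-g(U_n)
\]
are martingale differences of size $O(\|f\|_\infty)$ and conditional variance $O(\|f\|^2)$. By the martingale Bernstein inequality \cite{Fre}, for $t\ge1$ we have, with probability at least $1-2e^{-t}$,
\begin{equation}\label{bern}
|(P_N-P)f|\lesssim\|f\|\sqrt{t/N}+\|f\|_\infty t/N.
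\end{equation}

\emph{Rectangles.} Apply \eqref{bern} with $t=6\log N$ to the rectangles with corners in $N^{-1}\mathbb Z^2$. Inner and outer approximation gives \eqref{e1} with $P$ in place of $\gamma$, and hence \eqref{e0}. Lemma \ref{bounds}(b) then gives
\begin{equation}\label{ktilde}
\max_{\U^2}|\wt k-k_0|\lesssim\sqrt{\log N/N}.
\end{equation}
For bounded $f$,
\begin{equation}\label{split}
(\gamma-P)f=(\nu\otimes\nu-\mathrm{Leb})(k_0f)+\nu\otimes\nu\big((\wt k-k_0)f\big)+O(\|f\|_\infty/N).
\end{equation}
By \eqref{e0}, $(\nu\otimes\nu-\mathrm{Leb})(Z)$ obeys the bound in \eqref{e1}. So \eqref{koksma}, \eqref{ktilde} and \eqref{split} prove \eqref{e1}.

\emph{Entropy.} In the rest of the proof, constants may depend on $B$. We use two bounds on the logarithm of the $L^2(\mathrm{Leb})$ bracketing number at width $\ep\le1/2$. It is $O(\ep^{-1})$ for monotone functions $[0,1]\to[0,1]$ \cite[Theorem 2.7.5]{VW}. It is $O(\ep^{-1}\log^2(1/\ep))$ for distribution functions on $[0,1]^2$ \cite{Gao}.

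For $\mathcal K_B$, keep the indices up to $j_0=\lceil\log_2(1/\ep)\rceil$, bracket $p_i$ at width $2^i\ep$, and round $c_{ij}$ to a multiple of $\ep/j_0^2$. This gives width $O(\ep)$ and entropy $O(1/\ep)$. The complement of $I_1\times I_1$ consists of four rectangles of area at most $z$. After rescaling, each contributes $O((1+\sqrt z/\ep)\log^2(1/\ep))$. Therefore $\mathcal F_B$ has bracketing entropy $O(1/\ep)$ for $\ep\ge1/N$.

\emph{Chaining.} We use the truncation scheme of \cite{Oss}. Let $\ep_j=2^{-j}\rho$ and $a_j=2^{-3j/2}$ for $0\le j\le J$, where $\ep_J\asymp\rho^2$. The brackets give nested partitions of $\mathcal F_B$ with at most $e^{C/\ep_j}$ cells at level $j$. The level $j$ cell containing $f$ has a representative $f_j$ and a pointwise bound $D_j\le2B$ on its diameter. We may take $D_j$ decreasing in $j$, with $\|D_j\|\le\ep_j$. At each point let $j_*$ be the first $j\ge1$ with $D_j>a_j$, or $J$ if there is none. Then
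\[
f=f_0+\sum_{j=1}^J(f_j-f_{j-1})\1_{\{j_*\ge j\}}+\sum_{j=1}^J(f-f_j)\1_{\{j_*=j\}}.
\]
The functions $(f_j-f_{j-1})\1_{\{j_*\ge j\}}$ and $D_j\1_{\{j_*=j\}}$ depend only on the level $j$ cell. They have supremum $O(a_j)$ and $L^2$ norm $O(\ep_j)$. By \eqref{bern} with $t=C'/\ep_j$, all their deviations are $O(2^{-j/2}\rho^2)$. Moreover $P(D_j\1_{\{j_*=j\}})\lesssim\ep_j^2/a_j=2^{-j/2}\rho^2$ for $j<J$, and $PD_J\lesssim\rho^2$. Finally apply \eqref{bern} to the $f_0$ with $t=C'/\rho$. Outside an event of probability $O(e^{-1/\rho})$, we obtain
\begin{equation}\label{chain}
|(P_N-P)f|\lesssim\rho(\|f\|+\rho),\qquad f\in\mathcal F_B.
\end{equation}

Use \eqref{chain} with a larger $B$. It shows that $|(\nu-\mathrm{Leb})g|\lesssim\rho(\|g\|+\rho)$ for every section $g$ of $k_0f$ or of $f^2$. For a section $g$ of $f$, it follows that $\|g\|^2\le2\nu(g^2)+C\rho^2$. Applying these bounds in one variable at a time gives $\|f\|\lesssim\|f\|_{L^2(\nu\otimes\nu)}+\rho$, and bounds the first term of \eqref{split} by the right side of \eqref{e2}. Together with \eqref{ktilde} and \eqref{chain}, this proves \eqref{e2}.
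\end{proof}

We work on this event through Section \ref{sec:conv}, and all arguments there are deterministic. The value of $B$ that they require depends only on $R$ and is obtained without using \eqref{e2}. By \eqref{e0},
\begin{equation}\label{regular}
|I|/2\le\nu(I)\le2|I|\quad\text{if }|I|\ge\rho^2,\qquad\operatorname{Var}_\nu(s)\ge R^{-2}/2.
\end{equation}

\subsection{A Concordant Coupling}
Let $f$ be a step function on $[0,1]^2$, and let $\Lambda_f$ be its mixed derivative, a signed measure on $(0,1]^2$. If $\gamma'$ has the same marginals as $P_N$, then Hoeffding's identity (see \cite{Tch}) states that
\begin{equation}\label{hoeff}
(P_N-\gamma')f=\int(P_N-\gamma')\big([0,u)\times[0,v)\big)\,\Lambda_f(du,dv).
\end{equation}
For the logarithm of a fitted kernel, $\Lambda_f$ is positive by Lemma \ref{shape}, but we have no bound on its mass. We therefore modify $\gamma$ so that the integrand becomes nonpositive.

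\begin{lem}\label{coupling}
For $\ep\ge1/N$ there is a probability measure $\gamma_\ep$ with the same marginals as $P_N$ such that $\sum|\gamma_\ep-\gamma|\lesssim\ep\log N$ and, for every $Z=[0,u)\times[0,v)$,
\begin{equation}\label{dom}
|(P_N-\gamma)(Z)|\le\ep\quad\Longrightarrow\quad-2\ep\le(P_N-\gamma_\ep)(Z)\le0.
\end{equation}
Moreover,
\begin{equation}\label{kl}
\gamma_\ep\log(T/\wt T)\le-ch^2+C\ep\log^2N.
\end{equation}
\end{lem}
\begin{proof}
Index $\U'$ and $\U''$ by rank. For $0\le i,j\le N'$ let $\Gamma(i,j)=\gamma([1,i]\times[1,j])$, and put
\[
b(i,j)=\frac{i\wedge j}{N'}-\Gamma(i,j),\qquad\Gamma_\ep(i,j)=\min\Big\{\Gamma(i,j)+\ep,\frac{i\wedge j}{N'}\Big\}=\frac{i\wedge j}{N'}-\chi(b(i,j)),
\]
where $\chi(t)=(t-\ep)_+$. Let $\gamma_\ep$ be the mixed difference of $\Gamma_\ep$. It has uniform marginals. Since $(i\wedge j)/N'$ also bounds the distribution function of $P_N$, we get \eqref{dom}.

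We check that $\gamma_\ep\ge0$. For $i\le j$ we have $b(i,j)=\gamma([1,i]\times(j,N'])$. If $i<j$, then
\[
\gamma_\ep(i,j)=\chi(b(i,j-1))+\chi(b(i-1,j))-\chi(b(i,j))-\chi(b(i-1,j-1)).
\]
The first argument is the largest of the four and the second is the smallest. Their sum exceeds the sum of the other two by $\gamma(i,j)$. As $\chi$ is convex and nondecreasing, $\gamma_\ep(i,j)\ge0$. The case $i>j$ is symmetric. On the diagonal, $\chi$ is $1$-Lipschitz, so
\[
\gamma_\ep(i,i)\ge\frac1{N'}-\sum_{j>i}\gamma(i,j)-\sum_{j<i}\gamma(i,j)\ge0.
\]

The mass of a cell is unchanged if $b\ge\ep$ at its four corners. Since $\gamma\asymp N^{-2}$, we have $b(i,j)\gtrsim N^{-2}(i\wedge(N'-i))(j\wedge(N'-j))$. Hence only $O(\ep N^2\log N)$ cells change, and
\[
\sum|\gamma_\ep-\gamma|=2\sum(\gamma-\gamma_\ep)_+\lesssim\ep\log N.
\]

Let $\tau=T/N'$ on $\U'\times\U''$. From $\log t\le2(\sqrt t-1)$ we get
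\[
\sum\gamma_\ep\log(\tau/\gamma_\ep)\le-\sum(\sqrt\tau-\sqrt{\gamma_\ep})^2-\Big(1-\sum\tau\Big).
\]
The term $1-\sum\tau$ is the mass of $T/N'$ in the omitted column $U_1$. The omitted row, and the omitted column of $\wt T$, contribute $O(1/N)$ to $h^2$. So the right side is at most $-ch^2+C\ep\log N$. Next, $\gamma_\ep/\gamma\lesssim N$ gives $\sum\gamma_\ep\log(\gamma_\ep/\gamma)\lesssim\log N\sum|\gamma_\ep-\gamma|$. Finally $\log(N'\gamma/\wt T)=O(1/N)$. Adding the three bounds proves \eqref{kl}.
\end{proof}

\begin{prop}[Preliminary rate]\label{crude}
Let $k$ be any positive multiple of the kernel of the lifted chain. For every $\ep\ge1/N$,
\begin{equation}\label{basic}
ch^2\le Ce_N^2+C\ep\log^2N+(P_N-\gamma_\ep)(\log k-\log\wt k).
\end{equation}
In particular, $h^2\lesssim e_N^2+N^{-1/2}\log^3N$.
\end{prop}
\begin{proof}
Let $\bar k$ be the kernel of the lift of the grid chain with weights $N_i/N$ and scale values $\bar s_i$. The functions $\log\bar k$ and $\log\wt k$ are bounded, have unimodal sections and have positive mixed derivatives. Their $V$-norms are therefore at most $C$. By Lemma \ref{smooth}, $f=\log(\bar k/\wt k)$ lies in $\mathcal F_B$. By Lemma \ref{bounds}(c), $\|f\|_{L^2(\nu\otimes\nu)}\lesssim\eta$.

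Both kernels are probability densities with respect to $\nu\otimes\nu$ and are bounded below, so $\gamma f\ge-C\eta^2-C/N$. Then \eqref{e2} gives $P_Nf\ge-C(\eta^2+\rho^2)$. The log-likelihood of $\wh\theta$ is at least that of this grid chain minus $N\xi^2$. Dropping the initial terms costs at most $\log N$. Hence
\begin{equation}\label{beats}
P_N\log(T/\wt T)\ge-Ce_N^2.
\end{equation}
The difference between $\log(T/\wt T)$ and $\log(k/\wt k)$ depends on $y$ only, so $P_N-\gamma_\ep$ annihilates it. Thus \eqref{kl} and \eqref{beats} give \eqref{basic}.

Now take $\ep=C\sqrt{\log N/N}$. By \eqref{e1}, \eqref{dom} applies to every $Z$. By \eqref{hoeff}, $(P_N-\gamma_\ep)\log k\le0$ and $(P_N-\gamma_\ep)\log\wt k\ge-C\ep$. The last claim follows.
\end{proof}

\subsection{Recovering the Generator}
Let $\wh a$ be a median of the $N$ numbers $N\wh\pi_{i(n)}/N_{i(n)}$. Rescale the lifted chain by setting
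\[
w(U_n)=\frac{N\wh\pi_{i(n)}}{\wh aN_{i(n)}},\qquad\m=w\nu,\qquad\mathfrak s(U_n)=\wh a\,\wh s_{i(n)}.
\]
Let $k$ be the kernel of $(\m,\mathfrak s)$, so that $NT(x,y)=k(x,y)w(y)$. We normalize by the median because a chain with high likelihood may have a rarely entered state that carries most of its stationary mass. The next two lemmas allow for such states.

\begin{lem}\label{corners}
Write $[t]=\min\{|t|,1\}$. Then
\begin{equation}\label{trunc}
\nu\big([\log w]^2\big)+\nu\otimes\nu\big([\log(k/\wt k)]^2\big)\lesssim\delta^2.
\end{equation}
There is a constant $K\ge1$ with the following property. If $a,b\in(0,1/2)$ and $ab\ge K^2\delta^2$, then for all states $x,x'\in[a,1-a]$ and $y,y'\in[b,1-b]$,
\[
k(x,y)\ge c,\qquad k(x,y)k(x',y')\asymp k(x,y')k(x',y).
\]
\end{lem}
\begin{proof}
Put $g(x,y)=\log(k(x,y)w(y)/\wt k(x,y))$. Since $\wt k\asymp1$, we have $\nu\otimes\nu([g]^2)\lesssim h^2$. The kernels are symmetric, so $g(x,y)-g(y,x)=\log w(y)-\log w(x)$. As $1$ is a median of $w$, for each $x$ this is at least $|\log w(x)|$ in absolute value for half of the $y$. This bounds the first term in \eqref{trunc}, and the bound on the second follows.

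Draw $x_-,x_+,y_-,y_+$ independently from $\nu$ conditioned on $[0,a]$, $[1-a,1]$, $[0,b]$, $[1-b,1]$ respectively. By \eqref{regular} and \eqref{trunc}, each of the four pairs $(x_\pm,y_\pm)$ has $|\log(k/\wt k)|>1$ with probability $O(\delta^2/(ab))$. For large $K$ there is therefore a choice with $k\asymp1$ at all four corners. Unimodality gives the lower bound inside this rectangle. By TP$_2$, the logarithm of any cross ratio inside is bounded in absolute value by that of the corners.
\end{proof}

The next lemma is based on the identification of a generator from one eigenfunction \cite{HST,GHR}.

\begin{lem}\label{stab}
There is $c_0>0$ such that the following holds if $0<b\le1/4$ and $\delta\le c_0b^2$. On $\U_b=\U\cap[b,1-b]$, the function $\mathfrak s$ varies by at most $C$, and
\[
\nu(|w-1|\1_{\U_b})\lesssim\delta,\qquad\min_{t\in\mathbb R}\nu\big((\mathfrak s-s-t)^2\1_{\U_b}\big)\lesssim\delta^2b^{-3}.
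\]
\end{lem}
\begin{proof}
\emph{Step 1: heavy states.} Let $A=\{w\le2\}$ and $I=\U\cap[K\delta,1-K\delta]$. Let $D_-$ and $D_+$ be the sets of states to the left and right of $I$. Define the symmetric measures
\[
\Phi(x,y)=\m\{x\}T(x,y),\qquad\wt\Phi(x,y)=\wt T(x,y)/N.
\]
By \eqref{trunc} and the definition of $h$,
\[
\nu(A^c)\lesssim\delta^2,\qquad\nu((w-1)^2\1_A)\lesssim\delta^2,\qquad\sum_{A\times\U}\big(\sqrt\Phi-\sqrt{\wt\Phi}\big)^2\lesssim\delta^2.
\]
Hence $\Phi(A\times A^c)\lesssim\delta^2$, $\Phi(A\times D_\pm)\lesssim\delta$ and $\m(A\cap I)\ge1/2$. Lemma \ref{corners} gives $k\ge c$ on $I\times I$. Therefore
\[
\m(A^c\cap I)\lesssim\Phi(A\times A^c)\lesssim\delta^2,
\]
which proves the claim about $w$. It also gives $\Phi(I\times D_\pm)\lesssim\delta$. Since $\Phi(I\times I)\ge c$, TP$_2$ yields
\[
\Phi(D_-\times D_+)\le\frac{\Phi(D_-\times I)\,\Phi(I\times D_+)}{\Phi(I\times I)}\lesssim\delta^2.
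\]
Let $\Phi'$ be $\Phi$ with the two blocks $(A^c\cap D_-)^2$ and $(A^c\cap D_+)^2$ set to zero. We have shown that
\begin{equation}\label{phiprime}
\Phi'(A^c\times\U)\lesssim\delta^2,\qquad\sum|\Phi'-\wt\Phi|\lesssim\delta.
\end{equation}

\emph{Step 2: an approximate eigenvector.} Let $\varphi$ be the nondecreasing first nonconstant eigenvector of $\wt T$, with $\nu(\varphi^2)=1$ and eigenvalue $\vartheta=e^{-\lambda}$. Using $s$ in the Rayleigh quotient and \eqref{regular}, we have $1/R\le\lambda\le2R^3$. Hence $\|\varphi\|_\infty\lesssim1$. Put
\[
\wt J(x)=-\lambda\vartheta\,\nu(\varphi\1_{[0,x]}).
\]
As a function of $\nu[0,x]$, this is concave and Lipschitz, and it vanishes at $0$ and $1$. Its maximum is $\lambda\vartheta\,\nu(|\varphi|)/2\gtrsim1$. Together with \eqref{flux}, this gives
\begin{equation}\label{Jt}
\wt J(x)\asymp\min\{\nu[0,x],\nu(x,1]\},\qquad\vartheta\big(\varphi(x^+)-\varphi(x)\big)=\wt J(x)\big(s(x^+)-s(x)\big).
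\end{equation}
Let $\psi=\varphi$ on $I$, and extend $\psi$ to $D_\pm$ by its value at the nearest state of $I$. By \eqref{Jt}, $\|\psi-\varphi\|_\infty\lesssim\delta$. Bounding the total variation distance between rows of $T$ and $\wt T$ by their Hellinger distance, we get
\begin{equation}\label{resid}
\|T\psi-\vartheta\varphi\|_{L^2(\nu)}\lesssim\delta.
\end{equation}

Consider the nonnegative form
\[
\D(f,g)=\langle f,(1-T)g\rangle_\m=\frac12\sum_{x,y}\Phi(x,y)(f(x)-f(y))(g(x)-g(y)),
\]
and write $\D(f)=\D(f,f)\le\|f\|_\m^2$. If $f$ is constant on each of $A^c\cap D_\pm$, then $\Phi$ may be replaced by $\Phi'$. So \eqref{phiprime} gives $\D(\psi\1_{A^c})\lesssim\delta^2$. Considering $A$ and $A^c$ separately, and using $(T\1_E)^2\le T\1_E$ for $E=A^c$ and $E=A$, we also have
\[
\|(T-\vartheta)(\psi\1_A)\|_\m^2\lesssim\|T\psi-\vartheta\psi\|^2_{L^2(\nu)}+\Phi(A\times A^c)\lesssim\delta^2.
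\]
By the spectral theorem, $T-\vartheta$ does not increase $\D$. Hence $\D((T-\vartheta)\psi)\lesssim\delta^2$.

\emph{Step 3: the flux.} Let $g(t)=-t\log t/(1-t)$, extended continuously to $[0,1]$. Since $\vartheta$ is bounded away from $0$ and $1$, we have $|g(t)-g(\vartheta)|\lesssim|t-\vartheta|$. Thus $\D((g(T)-g(\vartheta))\psi)\lesssim\delta^2$. For $x\in I$, \eqref{phiprime} gives $\D(\1_{[0,x]})\lesssim1$. By the Cauchy--Schwarz inequality and \eqref{phiprime},
\begin{align*}
J(x):=\langle\1_{[0,x]},(T\log T)\psi\rangle_\m&=-\D(\1_{[0,x]},g(T)\psi)=-g(\vartheta)\D(\1_{[0,x]},\psi)+O(\delta)\\
&=-g(\vartheta)\langle\1_{[0,x]},(1-\wt T)\varphi\rangle_\nu+O(\delta)=\wt J(x)+O(\delta).
\end{align*}

\emph{Step 4: the scale function.} For small $c_0$ we have $\U_{b/2}\subset I$, and $J/\wt J=1+O(\delta/b)$ there. Define $s^*$ on $\U_{b/2}$, up to a constant, by
\[
s^*(x^+)-s^*(x)=\frac{T\psi(x^+)-T\psi(x)}{\wt J(x)}=\frac{J(x)}{\wt J(x)}\big(\mathfrak s(x^+)-\mathfrak s(x)\big).
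\]
The second equality is \eqref{flux}, and it shows that $s^*$ is nondecreasing. Put $u=T\psi-\vartheta\varphi$. By \eqref{Jt}, the increments of $s^*-s$ are those of $u$ divided by $\wt J$. Summation by parts over $\U_{b/2}$ gives, for a constant $t$,
\[
s^*(x)-s(x)-t=\frac{u(x)}{\wt J(x)}+\sum_{y<x}u(y^+)\bigg(\frac1{\wt J(y)}-\frac1{\wt J(y^+)}\bigg).
\]
The increments of $\wt J$ are $O(1/N)$. By \eqref{Jt}, \eqref{resid} and the Cauchy--Schwarz inequality, the right side has $L^2(\nu)$ norm $O(\delta b^{-3/2})$ on $\U_{b/2}$. Each of $[b/2,b]$ and $[1-b,1-b/2]$ therefore contains a state at which it is $O(\delta b^{-2})=O(1)$. By monotonicity, $s^*$ varies by at most $C$ on $\U_b$. Consequently $\mathfrak s-s^*$ varies by $O(\delta/b)$ there, and both claims about $\mathfrak s$ follow.
\end{proof}

\subsection{MLE Convergence Analysis}\label{sec:conv}
\begin{thm}\label{main}
Under Assumption \ref{asp}, with probability at least $1-C/N$, the following hold simultaneously for all grids and all chains $\wh\theta$ on them.
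\begin{enumerate}
\item[(a)] The transition law satisfies
\[
h_N+d(\wh F,F_\theta)\le C\,(N^{-1/3}+\eta+\xi)=Ce_N.
\]
\item[(b)] Let $I$ be an interval that leaves $\pi$-mass at least $b\in(0,1/4]$ on each side. If $e_N\le cb^2$, then
\[
\min_{t\in\mathbb R}\frac1N\sum_{n:\,S_n\in I}\big(\wh a\,\wh s_{i(n)}-s(S_n)-t\big)^2\le\frac{Ce_N^2}{b^3},\qquad\sum_{n:\,S_n\in I}\bigg|\frac{\wh\pi_{i(n)}}{\wh aN_{i(n)}}-\frac1N\bigg|\le Ce_N.
\]
\end{enumerate}
In particular, every measurable choice of the MLE on the finest grid satisfies
\[
\sup_{\theta\in\Theta_R}\mathbb E\,d(\wh F,F_\theta)^2\le CN^{-2/3}.
\]
\end{thm}
\begin{proof}
We first show that $h\lesssim e_N$. If $e_N^2\ge N^{-1/2}\log^3N$, this is Proposition \ref{crude}. Otherwise that proposition gives $\delta^2\lesssim N^{-1/2}\log^3N=o(z^4)$, because $z^4=N^{-12/25}$. Put
\[
\G=(I_1\times I_3)\cup(I_2\times I_2)\cup(I_3\times I_1).
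\]

\emph{Step 1: the fitted kernel on $\G$.} By \eqref{regular}, the states nearest to points of $I_j$ lie in $[z^j/2,1-z^j/2]$. Lemma \ref{corners} therefore applies to each of the three rectangles forming $\G$. Lemma \ref{stab} applies with $b=z/2$ and verifies the hypotheses of Lemma \ref{smooth} with $v=C$. So $k$ agrees on $I_1\times I_1$ with a member of $\mathcal K_B$, and $k\asymp1$ there.

For $x\in I_3$ and $y\in I_1$, the cross ratio bound now gives $k(x,y)\asymp k(x,1/2)$. Since $\sum_yk(x,y)\m\{y\}=1$ and $\m(I_1)\ge1/2$, we get $k(x,1/2)\lesssim1$. By symmetry and the cross ratio bound again,
\[
c\le k(x,y)\lesssim k(x,1/2)\,k(1/2,y)\lesssim1\quad\text{on }\G.
\]

\emph{Step 2: removing the complement of $\G$.} Let $t_j(x)$ be the point of $[z^j,1-z^j]$ nearest to $x$. For a step function $g$, put $g_{ij}(x,y)=g(t_i(x),t_j(y))$ and
\[
\Psi g=g_{13}+g_{22}+g_{31}-g_{12}-g_{21}.
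\]
By inclusion and exclusion, $\Psi g=g$ on $\G$. Also $\Lambda_{\Psi g}$ is the restriction of $\Lambda_g$ to a set that differs from $\G$ only along its boundary. On each of the three rectangles, $\log k$ is bounded, has unimodal sections and has a positive mixed derivative. Hence $\|\Psi\log k\|_V\lesssim1$, and the same holds for $\wt k$.

A point $(u,v)$ outside the interior of $\G$ satisfies $\min\{u,1-u\}\min\{v,1-v\}\le z^3$. It divides the square into four rectangles, one of which has area at most $z^3$. Since $P_N$ and $\gamma$ have equal marginals, $|(P_N-\gamma)(Z)|$ is the same for all four. By \eqref{e1}, the hypothesis of \eqref{dom} holds at every such point with
\[
\ep=C\sqrt{z^3\log N/N}=CN^{-17/25}\sqrt{\log N}.
\]
Put $f=\log k-\log\wt k$. Apply \eqref{hoeff} and \eqref{dom} to $\log k-\Psi\log k$ and to $\log\wt k-\Psi\log\wt k$. Both have positive mixed derivatives, and the second has mass at most $C$. We obtain
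\[
(P_N-\gamma_\ep)f\le(P_N-\gamma_\ep)\Psi f+C\ep.
\]
Replacing $\gamma_\ep$ by $\gamma$ on the right costs $O(\ep\log N)$. The complement of $\G$ is a disjoint union of a fixed number of rectangles of area at most $z^3$. By \eqref{koksma} and \eqref{e1}, it contributes $O(\ep)$. Therefore
\[
(P_N-\gamma_\ep)f\le(P_N-\gamma)(f\1_\G)+C\ep\log N.
\]

\emph{Step 3: the exact rate.} By Steps 1 and 2, $f\1_\G=(\Psi f)\1_\G$ lies in $\mathcal F_B$. It is bounded, so \eqref{trunc} gives $\|f\1_\G\|_{L^2(\nu\otimes\nu)}\lesssim\delta$. From \eqref{e2} and \eqref{basic},
\[
h^2\lesssim e_N^2+\ep\log^2N+\rho(h+\rho).
\]
Since $17/25>2/3$, we have $\ep\log^2N\lesssim\rho^2$. Hence $h\lesssim e_N$. Now \eqref{ktilde} gives $h_N\lesssim e_N$. Part (b) follows from Lemma \ref{stab}, because $S_n\in I$ implies $U_n\in[b,1-b]$.

\emph{Step 4: the distance $d$.} Let $D(u)=\sup_y|\wh F(y|X(u))-F_\theta(y|X(u))|$. Comparing rows in total variation, and using \eqref{e0} and Lemma \ref{bounds}(a), we get $\nu(D^2)\lesssim h_N^2+\log N/N$. Divide $[0,1]$ into $\lfloor\rho^{-2}\rfloor$ equal intervals, and let $u_j$ minimize $D$ over the states in the $j$th one. By TP$_2$, $\wh F(y|x)$ is nonincreasing in $x$. So for $u$ in the $j$th interval, other than the first or last, Lemma \ref{bounds}(a) gives
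\[
D(u)\le D(u_{j-1})+D(u_{j+1})+C\big(s(u_{j+1})-s(u_{j-1})\big).
\]
Square and integrate, using \eqref{regular} and $D\le1$. This yields $d(\wh F,F_\theta)^2=\int_0^1D^2\lesssim\nu(D^2)+\rho^2\lesssim e_N^2$. The bound on the expectation follows because $d\le1$.
\end{proof}

The pair $(\wh\pi/\wh a,\wh a\wh s)$ in part (b) defines the fitted generator \eqref{rates}, and $\wh a$ is computed from the data. The empirical law of the sample is within $O(\sqrt{\log N/N})$ of $\pi$ on all intervals. Thus (b) says that the fitted scale function and speed measure both converge in the interior.

\begin{remark}[Conditional likelihood]
The likelihood enters the proof only through \eqref{beats}. The bounds (a) and (b) therefore also hold when $\xi$ is defined by the supremum of the conditional likelihood used in \cite{KNNN}, which omits the first term of \eqref{lik}.
\end{remark}

\subsection{Optimality}
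The matching lower bound follows the standard scheme, as in \cite{GHR}.

\begin{thm}\label{lower}
Let $R\ge7$. Every estimator $F^*$ of the conditional distribution function satisfies
\[
\sup_{\theta\in\Theta_R}\mathbb E\,d(F^*,F_\theta)^2\ge cN^{-2/3}.
\]
This remains true if $\pi$ is known to be uniform and $\theta$ comes from \eqref{sde} with smooth coefficients and $4/3\le\sigma^2\le4$.
\end{thm}
\begin{proof}
Let $\pi$ be uniform, and let $n$ be a large integer. Fix a nonzero smooth function $\chi$ supported in $(0,1)$ with $|\chi'|\le1/2$. For binary vectors $\omega$, put
\[
s_\omega(x)=x+\frac1n\sum_{n/3\le j\le2n/3-1}\omega_j\chi(nx-j).
\]
These parameters lie in $\Theta_7$ and correspond to $\sigma^2=2/s_\omega'$ and $\mu=(\sigma^2)'/2$. By the Varshamov--Gilbert bound, there are $e^{cn}$ of them at mutual $L^2$ distance at least $c/n$. By Lemma \ref{bounds}(a) and (c), the Kullback--Leibler divergences between their sample laws are $O(N/n^2)$.

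We claim that any two of them, $s$ and $s_*$, satisfy $\|s_*-s\|\lesssim d$, where $d$ is the distance \eqref{loss} between their transition laws. Let $\varphi$ be the normalized increasing first nonconstant eigenfunction for $s$, with eigenvalue $\vartheta=e^{-\lambda}$. Put $\wt J(x)=-\lambda\vartheta\int_0^x\varphi$. As in \eqref{Jt}, $\wt J$ is Lipschitz and is at least $c$ on $[1/4,3/4]$. Let $T_*$ be the transition operator for $s_*$, and let $u=T_*\varphi-\vartheta\varphi$. Since $\varphi$ has bounded variation, $\|u\|\lesssim d$.

Now $|t\log t-\vartheta\log\vartheta|\lesssim|t-\vartheta|$ on $[0,1]$, so $J(x)=\int_0^x(T_*\log T_*)\varphi$ equals $\wt J(x)+O(d)$. From $u'=Js_*'-\wt Js'$ we get $(s_*-s)'=u'/\wt J+O(d)$ on $[1/4,3/4]$. Integration by parts shows that $s_*-s$ is within $Cd$ of a constant in $L^2[1/4,3/4]$. It vanishes outside $[1/3,2/3]$, so that constant is $O(d)$, and the claim follows.

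The hypotheses are thus separated by $c/n$ in the distance $d$. Take $n=\lceil C_1N^{1/3}\rceil$ with $C_1$ large. The divergences are then a small fraction of the logarithm of the number of hypotheses, and \cite[Theorem 2.5]{Tsy} completes the proof.
\end{proof}

\section{Examples}\label{sec:ex}
\subsection{Measurable Coefficients on a Uniform Grid}
Suppose that $\mu$, $\sigma$ and $1/\sigma$ are bounded and measurable. This includes threshold models. It also includes the Ornstein--Uhlenbeck, Cox--Ingersoll--Ross and CKLS models, reflected at the ends of a compact interval on which $\sigma>0$. Then $s$ is Lipschitz. Bin the data into $m$ cells of equal width, as in \cite{KNNN}, and discard the empty cells. We have $\eta\le\|s'\|_\infty/m$, so the error of the MLE is
\[
O\big(N^{-1/3}+m^{-1}\big).
\]
No term increases with $m$. Every $m\ge N^{1/3}$ gives the rate $N^{-1/3}$, and so does any optimizer that comes within $N^{1/3}$ of the maximal log-likelihood.

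\subsection{Skew, Sticky and Singular Diffusions}
A skew point is a kink of $s$, and a sticky point is an atom of $\pi$. Theorem \ref{main} allows infinitely many of each at unknown locations. It also allows $\pi$ and $ds$ to be singular with respect to Lebesgue measure and to each other. The finest grid gives the rate $N^{-1/3}$ in all these cases. Since $\eta^2\le R^2\max_iN_i/N$, so does any grid with $O(N^{1/3})$ observations in each cell.

\section{Conclusion}\label{sec:concl}
Maximizing the CTMC likelihood over all tridiagonal generators estimates a reflected diffusion at the minimax rate for models without smoothness assumptions. No penalty, prior or upper limit on the number of states is required, because the tridiagonal structure already regularizes the problem. Three questions remain open here: the extension to unbounded state spaces, the limit distribution and efficiency of smooth functionals of the estimator, and an algorithm that provably reaches the required likelihood level.

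\end{document}
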